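# On robust regression with subquadratically many statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust linear regression with Gaussian covariates in dimension $d$, whose unknown covariance has condition number $\kappa$. Known fast algorithms need the corruption rate $\epsilon$ to satisfy $\epsilon\kappa\lesssim1$, and their best error guarantee is $O(\sigma\sqrt{\epsilon\kappa})$. Existing lower bounds trace both limitations to a shortage of samples, and say nothing once there are many more than $d^2$ of them.

We show that both limitations persist when samples are abundant. For $\epsilon\kappa\gtrsim1$, a Statistical Query algorithm needs $\Omega(\epsilon^2d^2/\log^4(d/\tau))$ queries of tolerance $\tau$ to beat the zero estimator. For small constant $\epsilon$, the query complexity therefore jumps from $\widetilde O(d)$ to $\widetilde\Theta(d^2)$ at $\epsilon\kappa\asymp1$. Below this threshold, improving on the error $\sigma\sqrt{\epsilon\kappa}$ also takes $\widetilde\Omega(d^2)$ queries.

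The method is general. At the price of arbitrarily little extra contamination, it turns $r-1$ matching moments into a lower bound of $(d/\log^2(d/\tau))^{r/2}$ queries. It extends to algorithms that also inspect individual samples. Finally, we prove that $\Omega(\sqrt{d^3/n})$ exact matrix-vector products with an $n\times d$ data matrix are necessary once $\epsilon\kappa\ge1$, which is tight for $n=O(d)$.

## 1 Introduction

Least squares is cheap to solve: for bounded condition number, a dimension-free number of passes over the data suffices, and each pass computes $d$ averages. A central goal of algorithmic robust statistics is to tolerate outliers at a comparable cost. We show that this is impossible for regression with unknown covariance, in two standard models of access to the data.

**Definition 1.1 (Robust linear regression).** Let $\mathcal D$ be the law of $(X,Y)$, where $X\sim\mathcal N(0,\Sigma)$ with $I_d/\kappa\preceq\Sigma\preceq I_d$, and $Y$ is $\langle X,\beta\rangle$ plus independent $\mathcal N(0,\sigma^2)$ noise. A distribution $P$ is an *$\epsilon$-corruption* of $\mathcal D$ if $d_{\rm TV}(P,\mathcal D)\le\epsilon$. It is a *Huber* corruption if $P=(1-\epsilon)\mathcal D+\epsilon E$ for some distribution $E$. Given access to $P$, the task is to find $\widehat\beta$ with small prediction error $\|\widehat\beta-\beta\|_\Sigma$.

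The minimax error is $\Theta(\sigma\epsilon)$ [Gao20]. It is nearly attained in polynomial time from $\widetilde O(d^2/\epsilon^2)$ samples, by first estimating $\Sigma$ robustly [DKS19]. Fast algorithms avoid that step [CAT+20, JLST21]. Adil, Błasiok, Chen and Sridharan [ABCS26] showed that one of them has error $O(\sigma\sqrt{\epsilon\kappa})$ from $\widetilde O(d/\epsilon^4)$ samples, provided that $\epsilon\kappa\lesssim1$. They also gave evidence that neither the error nor the proviso can be improved efficiently when samples are scarce.

That evidence concerns the sample size. It leaves room for a cheap iterative method that works for every $\kappa$ and merely needs more data.

> *Given enough samples, can a fast algorithm dispense with the condition $\epsilon\kappa\lesssim1$, or must it do as much work as estimating the covariance?*

**The number of statistics.** In the Statistical Query (SQ) model [Kea98], an algorithm adaptively chooses functions $\phi$ with values in $[-1,1]$ and receives $\mathbb E_P\phi$ up to a tolerance $\tau\in(0,1/2)$. The tolerance reflects the sample size. The number of queries counts the averages computed. A gradient step costs $d$ queries, as does a step of power iteration on a reweighted covariance matrix. The algorithm may be randomized, and its memory and running time are unrestricted.

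**Theorem 1.2 (Quadratically many queries).** *There are absolute constants $c,C>0$ such that the following holds. Let $\epsilon\in(0,1/2)$, $\epsilon\kappa\ge C$, $\alpha>0$ and $\sigma\ge0$. Consider an SQ algorithm that makes $Q$ queries of tolerance $\tau$, where*
$$1\le Q\le \frac{c\,\epsilon^2d^2}{\log^4(d/\tau)}.$$
*Then there are an instance with $\|\beta\|_\Sigma=\alpha$ and noise level $\sigma$, a Huber corruption of it, and a valid oracle, for which $\|\widehat\beta-\beta\|_\Sigma\ge0.99\,\alpha$ with probability at least $0.9$.*

The tolerance enters only through its logarithm. For constant $\epsilon$, even $\tau=\exp(-d^{0.01})$ leaves a lower bound of $\Omega(d^{1.96})$ queries, or $\Omega(d^{0.96})$ gradient steps. Standard filtering methods show that the exponent $2$ and the order of the threshold are both right.

**Proposition 1.3 (Matching algorithms).** *Suppose that $\sigma\le1$, $\|\beta\|\le\operatorname{poly}(d)$, and $\epsilon$ is below a small absolute constant. With tolerance $\operatorname{poly}(\epsilon/(d\kappa))$ and success probability $0.9$:*

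1. *if $\epsilon\kappa$ is below a small absolute constant, $\widetilde O(\kappa d)$ queries give error $O(\sqrt{\epsilon\kappa})$;*
2. *for every $\kappa$, $\widetilde O(d^2)$ queries give error $O(\sqrt\epsilon)$.*

Thus, for small constant $\epsilon$ and above the threshold, robust preconditioning is query-optimal up to logarithmic factors.

**Error rate and raw samples.** Our second result covers both sides of the threshold. It also lets the algorithm look at individual data points. Fix $\epsilon\in(0,1/2)$, $\kappa>1$, and $\alpha,\sigma>0$ with
$$(1-\epsilon\kappa)\,\alpha^2\le\epsilon(\kappa-1)\,\sigma^2.\tag{1}$$
If $\epsilon\kappa\ge1$, every signal-to-noise ratio is allowed. Otherwise we may take $\alpha=\sigma\sqrt{\epsilon(\kappa-1)/(1-\epsilon\kappa)}$.

**Theorem 1.4 (Queries and samples together).** *Under (1), there is $c=c(\epsilon,\kappa,\alpha/\sigma)>0$ with the following property. Suppose that an algorithm sees $m$ samples from $P$ and makes $Q\ge1$ queries of tolerance $\tau$, where*
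$$(Q+m)(m+1)^2\le c\,d^2/\log^4(d/\tau).$$
*Then on some $\epsilon$-corrupted instance with $\|\beta\|_\Sigma=\alpha$ and noise level $\sigma$, and for some valid oracle, its error is at least $0.99\,\alpha$ with probability at least $0.9$.*

So, for $\kappa\ge2$, the error in [ABCS26] is optimal up to a constant among algorithms that compute $d^{2-\Omega(1)}$ averages, at every polynomial sample size.

**Exact access to the data.** An iterative solver run on a stored dataset is often modeled by exact products $\mathbf Xu$ and $\mathbf X^\top w$ with the covariate matrix $\mathbf X\in\mathbb R^{n\times d}$. All labels are given for free.

**Theorem 1.5 (Matrix-vector products).** *Under (1), there is $c=c(\epsilon,\kappa,\alpha/\sigma)>0$ with the following property. Suppose that an algorithm makes $q$ adaptive products with the matrix of $n\ge d$ independent samples from $P$, where $1\le q\le c\sqrt{d^3/n}$. Then on some $\epsilon$-corrupted instance with $\|\beta\|_\Sigma=\alpha$ and noise level $\sigma$, its error is at least $0.99\,\alpha$ with probability at least $0.9$.*

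For $n=O(d)$ this is tight, since $d$ products reveal the whole matrix. For $n\le d^2$ it is $\Omega(\sqrt d)$.

*Table 1: Selected lower bounds for robust regression with unknown covariance and constant $\epsilon$.*

| Paper | Model | Resource | Bound | Error excluded |
|---|---|---|---|---|
| [DKS19] | SQ | Samples | $d^{2-o(1)}$ | $o(\sigma\sqrt\epsilon)$ |
| [ABCS26] | SQ | Samples | $d^{2-o(1)}$ | $o(\sigma\sqrt{\epsilon\kappa})$, if $\epsilon\kappa\lesssim1$ |
| [ABCS26] | Low-degree | Samples | $\widetilde\Omega(\min\{d\kappa^2,d^2\})$ | $0.1\alpha$, if $\epsilon\kappa\gtrsim1$ |
| This work | SQ, any inverse-polynomial tolerance | Queries | $\widetilde\Omega(d^2)$ | $0.99\alpha$, under (1) |
| This work | Exact products | Products | $\Omega(\sqrt{d^3/n})$ | $0.99\alpha$, under (1) |

**Other robust problems.** Theorems 1.4 and 1.5 are special cases of results for arbitrary hidden-direction problems (Theorems 6.2 and 7.1). These also apply when the covariance is known.

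**Corollary 1.6 (The minimax error).** *For all constants $C,p>0$ and every sufficiently small constant $\epsilon$, the following holds for large $d$. Robust regression with $\Sigma=I_d$ to error $C\sigma\epsilon$ needs more than $d^p$ queries, even with tolerance $\exp(-d^{1/5})$ and $\sqrt d$ raw samples. The same is true of robustly estimating the mean of $\mathcal N(\mu,I_d)$ to error $C\epsilon$.*

## 2 Related Work

**Robust regression.** In addition to the work above, [DHPT25] reduced the sample complexity of robust preconditioning to $\widetilde O(\epsilon^2d^{2+\delta}+d^{1+\delta})$. The streaming algorithms of [DKPP22] use nearly linear memory for isotropic regression and nearly quadratic memory for covariance estimation. Proposition 1.3 assembles known ideas from [DHL19, CDGW19, JLST21, DKPP22]. We prove it in order to count the queries.

**Lower bounds for statistical problems.** Moment matching along a hidden direction was introduced in [DKS17] and refined in [DKRS23]. For regression, [DKS19, ABCS26] match three moments conditionally on the label, and our constructions begin with this step. These results say that an algorithm needs either many queries or one very accurate query. Ours apply to algorithms that are granted the accuracy.

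Trade-offs between memory and samples are proved in [DH24, GHPS26, MST26]. There, extra samples can compensate for the restricted resource.

**Techniques.** The use of spherical harmonics, and the importance of the norm of a sample, follow [JKMS25]. Polynomial approximation is a familiar tool for moment matching in property estimation [WY19]. Our count of decoys is in the spirit of direct-sum arguments [BJKS04]. Tracking the overlap of matrix-vector queries with a hidden vector goes back to [SER18]. Matrix-vector lower bounds for uncorrupted linear systems appear in [BHSW20, DEM26]; they do not grow with $d$ when $\kappa$ and the accuracy are fixed.

## 3 Technical Overview

### 3.1 Masks and decoys

Hidden-direction instances are easy for accurate queries. If some moment along the direction $v$ is not Gaussian, one contraction of the corresponding Hermite tensor is proportional to $v$. It takes $d$ queries to compute. In regression with small $\epsilon$ the fourth moment cannot be matched, so a different kind of instance is needed.

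We normalize covariates to the unit sphere and regard their norm as part of the label. Once three moments are matched, the discrepancy in the fourth is only about $1/(\epsilon d^2)$. Points having constant correlation with $v$ can therefore cancel it with very little mass. In fact a signed measure of mass $O(D^4/(\epsilon d^2))$ cancels all moments up to degree $D$. We call it a *mask*. For a random $v$, the masked signal changes any fixed query by $2^{-\Omega(D)}$.

A mask has a negative part, so we must add a positive *cushion* that dominates it. The cushion reveals $v$. However, it is so light that the adversary can afford $k\asymp\epsilon^2d^2/D^4$ cushions, in independent directions. Only one of them sits on a true signal. A counting argument shows that $Q$ queries can expose about $Q$ of these directions, and so $\Omega(k)$ queries are needed.

### 3.2 Raw samples

The preceding instance has only $k$ candidate directions, and a few individual samples would identify the right one. We therefore give each decoy a whole subspace of dimension $b\asymp m+1$, and make its cushion rotation invariant within that subspace. Then $m$ samples cannot tell which subspace contains $v$. The cushions become heavier by a factor of about $b^2$.

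### 3.3 Matrix-vector products

Fix $v$ and put $a=\mathbf Xv$. As long as the right queries have squared overlap at most $\mu$ with $v$, they reveal only a noisy copy of $a$. Left queries reveal $q$ linear functionals of $a$. We show that these observations have relative entropy $O(q+n\mu^3)$ from pure noise. Reaching overlap $\mu$ takes $\Omega(\mu d)$. The choice $\mu\asymp\sqrt{d/n}$ gives the theorem.

## 4 Preliminaries

### 4.1 Organization

Section 5 develops masking and proves Theorem 1.2. Sections 6 and 7 prove the general lower bounds. Section 8 deduces Theorems 1.4 and 1.5 and Corollary 1.6. Appendix A proves Proposition 1.3.

### 4.2 Notation

For a subspace $V$, we write $\mathcal S(V)$ for its unit sphere, $\omega_V$ for the uniform law on that sphere, and $\Pi_V$ for the orthogonal projection. For a signed measure $\lambda$, we write $|\lambda|$ for its variation, $\|\lambda\|$ for the mass of $|\lambda|$, and $\lambda(\phi)=\int\phi\,d\lambda$.

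In Sections 5 and 6 a data point $(X,Y)$ is represented by its direction $x=X/\|X\|$ and its *label* $\ell=(\|X\|,Y)$. Rotations act on $x$ only.

For a unit vector $v$, let $\mathcal D_v$ be the regression instance with
$$\Sigma_v=I_d-(1-1/\kappa)vv^\top,\qquad\beta_v=\alpha\sqrt\kappa\,v.$$
Thus $\|\beta_v\|_{\Sigma_v}=\alpha$. An estimate $\widehat\beta$ determines a unit vector $\widehat v=\widehat\beta/\|\widehat\beta\|$, chosen arbitrarily if $\widehat\beta=0$. Multiplication by $\Sigma_v^{1/2}$ can only decrease the squared cosine of the angle with $v$. Hence
$$\langle\widehat v,v\rangle^2\le\delta\quad\Longrightarrow\quad\|\widehat\beta-\beta_v\|_{\Sigma_v}\ge\sqrt{1-\delta}\,\alpha.\tag{2}$$

### 4.3 Facts about the sphere

**Fact 4.1 (Concentration [Bal97, DG03]).** Let $\theta$ be uniform on $\mathcal S^{p-1}$. Then $\Pr[|\theta_1|>s]\le2e^{-ps^2/2}$. If $\mu p\ge4\dim U$, then $\Pr[\|\Pi_U\theta\|^2\ge\mu]\le e^{-\mu p/5}$.

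**Fact 4.2 (Spherical harmonics [AH12]).** Let $p\ge3$, and let $G_j$ be the degree-$j$ Gegenbauer polynomial for $\mathcal S^{p-1}$, with $G_j(1)=1$. Let $\phi\in L^2(\mathcal S^{p-1})$ have harmonic components $\phi_j$. For a Haar orthogonal matrix $O$,
$$\mathbb E[\phi(Ox)\phi(Ox')]=\sum_j\|\phi_j\|_2^2\,G_j(\langle x,x'\rangle).$$
Moreover $G_j(s)=\mathbb E(s+i\sqrt{1-s^2}\,\theta_1)^j$ with $\theta$ uniform on $\mathcal S^{p-2}$. In particular,
$$|G_j(s)|\le\mathbb E\min\{1,s^2+\theta_1^2\}^{j/2}.$$

## 5 A Statistical Query Lower Bound at High Accuracy

### 5.1 Masks

**Lemma 5.1.** *Let $1\le r\le D$. There are signed measures $M_u$ on $[-1/2,1/2]$, depending polynomially on $u\in[-1,1]$, such that*
$$\int s^j\,dM_u(s)=u^j\,\mathbb 1[j\ge r]\quad(0\le j\le D),\qquad\|M_u\|\le(6D|u|)^re^{6D|u|}.$$

*Proof.* Let $p(s)=\sum_{j\le D}c_js^j$ be bounded by $1$ on $[-1/2,1/2]$. For complex $z$, the Bernstein–Walsh inequality gives
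$$|p(z)|\le\big(2|z|+\sqrt{1+4|z|^2}\big)^D\le e^{2D|z|}.$$
Cauchy's estimate on the circle of radius $j/(2D)$ gives $|c_j|\le(2eD/j)^j\le(6D)^j/j!$ for $j\ge1$. By the Hahn–Banach and Riesz theorems, the functional $p\mapsto c_j$ is represented by a signed measure $e_j$ on $[-1/2,1/2]$ with $\|e_j\|\le(6D)^j/j!$. Take $M_u=\sum_{j=r}^Du^je_j$. ∎

Fix a subspace $V$ of dimension at most $d/2$. For $\xi\in\mathcal S(V)$ and $u\in[-1,1]$, let $\mathsf U_{\xi,u}$ be the law of
$$x=u\xi+\sqrt{1-u^2}\,\xi^\perp,\qquad\xi^\perp\sim\omega_{V^\perp}.$$
A finite signed measure $\lambda$ on triples $(\xi,u,\ell)$ defines a signed measure on data points,
$$[\lambda]=\int\mathsf U_{\xi,u}\otimes\delta_\ell\,d\lambda.$$
We say that $\lambda$ has *order $r$* if $\int p(u\xi)g(\ell)\,d\lambda=0$ for all polynomials $p$ of degree less than $r$ and all bounded $g$.

The *mask* $\mathsf M\lambda$ is obtained from $\lambda$ by replacing each point $u$ with the measure $M_u$. A homogeneous polynomial of degree $j$ satisfies $p(u\xi)=u^jp(\xi)$. Therefore
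$$\lambda\text{ has order }r\quad\Longrightarrow\quad\lambda-\mathsf M\lambda\text{ has order }D+1.\tag{3}$$

A randomly rotated measure of high order is almost invisible to a fixed query.

**Lemma 5.2.** *Let $\lambda$ have order $D+1$, where $D\le d/32$, and let $O$ be Haar distributed. For every $\phi$ with values in $[-1,1]$,*
$$\mathbb E_O\big|[\lambda](\phi\circ O)\big|\le3\cdot2^{-D/4}\|\lambda\|+\sqrt{2\|\lambda\|\cdot|\lambda|(|u|>1/2)}.$$

*Proof.* Suppose first that $\lambda$ is supported on one label. By Fact 4.2,
$$\mathbb E_O\big([\lambda](\phi\circ O)\big)^2=\sum_j\|\phi_j\|_2^2\iint G_j(\langle x,x'\rangle)\,d[\lambda](x)\,d[\lambda](x').$$
The mean under $\mathsf U_{\xi,u}$ of a polynomial of degree at most $D$ is a polynomial in $u\xi$ of degree at most $D$. Indeed, odd powers of $\sqrt{1-u^2}$ average to zero, and $u^2=\|u\xi\|^2$. So the terms with $j\le D$ vanish.

Let $j>D$. Draw $x\sim\mathsf U_{\xi,u}$ and $x'\sim\mathsf U_{\xi',u'}$ independently, with $|u|,|u'|\le1/2$. By Fact 4.1, $|\langle x,x'\rangle|\le1/2$ except with probability $2e^{-d/64}$. The variable $\theta_1$ in Fact 4.2 obeys the same bound. Thus
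$$\mathbb E|G_j(\langle x,x'\rangle)|\le2^{-D/2}+4e^{-d/64}\le5\cdot2^{-D/2}.$$
For the remaining pairs $(u,u')$ use $|G_j|\le1$. Since $\sum_j\|\phi_j\|_2^2\le1$, the second moment is at most
$$5\cdot2^{-D/2}\|\lambda\|^2+2\|\lambda\|\cdot|\lambda|(|u|>1/2).$$
Taking square roots proves this case.

In general, disintegrate $\lambda$ over the label marginal of $|\lambda|$. Almost every fiber has order $D+1$. Integrate the bound over the fibers and apply Cauchy–Schwarz to its second term. ∎

### 5.2 Decoys

**Lemma 5.3.** *Let $\theta_1,\dots,\theta_k$ be independent copies of $\theta$, and let $Q\ge1$ be an integer. Let $T=T(\theta_1,\dots,\theta_k)$ take at most $N^Q$ values. Suppose that each value $t$ has an associated set $\mathcal B_t$ with $\Pr[\theta\in\mathcal B_t]\le1/(Nk^2)$. Then*
$$\mathbb E\,\#\{j:\theta_j\in\mathcal B_T\}\le Q.$$

*Proof.* Take a union bound over $t$ and over sets of $Q$ indices. The count is at least $Q$ with probability at most $N^Qk^Q(Nk^2)^{-Q}\le1/k$. It never exceeds $k$, so its mean is at most $(Q-1)+1$. ∎

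We apply this lemma to a list $T$ of $Q$ answers rounded to multiples of $\tau$, with $N=4/\tau$.

### 5.3 Moment matching

**Lemma 5.4.** *Let $0<\eta\le1/4$. For each $t\in\mathbb R$ there is a positive measure $\nu_t$, depending measurably on $t$, with these properties.*

- *Its mass $w(t)$ is at most $27t^2+3\eta$.*
- *It is supported in $\{-t\}\cup[-2/\sqrt\eta,2/\sqrt\eta]$.*
- *The first three moments of $\delta_t+\nu_t$ are $0$, $1+w(t)$ and $0$.*

*Proof.* For $|t|>1$ take $\nu_t=\delta_{-t}+2(t^2-1)\delta_0$. For $1/4<|t|\le1$ take $\nu_t=\delta_{-t}+\frac{1-t^2}{3}(\delta_2+\delta_{-2})$, whose mass is less than $5/3\le27t^2$.

For $|t|\le1/4$, put
$$h=(9t^2+\eta)^{-1/2}\ge1,\qquad z=t/h,\qquad p=\frac{1-t^2}{6h^2-9/2}.$$
Place total mass $4p$ on $\pm h$, with an excess of $(z^3-4z)/3$ on $+h$. Place total mass $p/2$ on $\pm2h$, with an excess of $(z-z^3)/6$ on $+2h$. These masses are nonnegative because $|z|/3\le1/(9h^2)\le p$.

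The excesses cancel the moments $t$ and $t^3$. The second moment is $t^2+6ph^2=1+9p/2$, as required. Finally, $w(t)=9p/2\le3/h^2=27t^2+3\eta$. ∎

### 5.4 Proof of Theorem 1.2

Let $D=\lceil C_0\log(d/\tau)\rceil$ for a large absolute constant $C_0$. If $c$ is small enough, the hypothesis implies that $\epsilon d$ is large and $D^2\le\epsilon d$. Put $\eta=\epsilon/12$ and $r=4$.

**The signal.** Fix $v$, and use $V=\operatorname{span}(v)$ and $\xi=v$ throughout. For $(x,\ell)\sim\mathcal D_v$, let $t=\sqrt d\,\langle x,v\rangle$. Given $(t,\ell)$, the direction $x$ has law $\mathsf U_{v,t/\sqrt d}$. Comparison with isotropic covariates gives $\Pr[|t|>s]\le2e^{-s^2/2}$. Also $\mathbb Et^2\le d/(\kappa(d-3))\le2/\kappa$. For large $C$, it follows that $\mathbb Ew(t)\le\epsilon/2$.

Define two positive measures on pairs $(s,\ell)$, where $s=\sqrt d\,u$:
$$\lambda_v^+=\mathbb E[(\delta_t+\nu_t)\otimes\delta_\ell],\qquad\lambda_v^0=\mathbb E[(1+w(t))\,\omega_1\otimes\delta_\ell].$$
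Here $\omega_1$ is the law of $\sqrt d\,\theta_1$ for $\theta$ uniform on $\mathcal S^{d-1}$. We have $[\lambda_v^+]\ge\mathcal D_v$, and the measure $N_0=[\lambda_v^0]$ does not depend on $v$.

The first three moments of $\omega_1$ are $0,1,0$. So $\lambda_v=\lambda_v^+-\lambda_v^0$ has order $4$. It also satisfies
$$\|\lambda_v\|\le3,\qquad|\lambda_v|(|u|>1/2)\le7e^{-d/8}.$$

**The mass of the mask.** By Lemma 5.1,
$$\|\mathsf M\lambda_v\|\le\frac{(6D)^4}{d^2}\int s^4e^{6D|s|/\sqrt d}\,d|\lambda_v|.$$
The atoms at $\pm t$ and the measure $\omega_1$ have sub-Gaussian tails, so they contribute $O(1)$ to the integral. The other atoms satisfy $s^2\le4/\eta$, where the exponential is $O(1)$. Their second moment is at most $1+\mathbb Ew(t)$, so they contribute $O(1/\epsilon)$. Hence, for an absolute constant $C_1\ge1$,
$$\|\mathsf M\lambda_v\|\le\frac{C_1D^4}{\epsilon d^2}.$$

**The hard instance.** Let $k=\lfloor\epsilon^2d^2/(2C_1D^4)\rfloor$. For small $c$ we have $k\ge10Q$. Define the cushion and the masked signal by
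$$C_v=\big[\,|\mathsf M\lambda_v|\,\big],\qquad\Delta_v=[\lambda_v-\mathsf M\lambda_v].$$
Draw independent uniform unit vectors $v_1,\dots,v_k$, and put
$$P_0=\frac1Z\Big(N_0+\sum_{i=1}^kC_{v_i}\Big),\qquad P_j=P_0+\frac1Z\Delta_{v_j}\quad(1\le j\le k).$$
The normalizing constant $Z$ lies in $[1,1+\epsilon]$. The measure $\Delta_v$ has total mass zero, and $C_v\ge[\mathsf M\lambda_v]$. So $P_j$ is a probability distribution with
$$P_j\ge[\lambda_{v_j}^+]/Z\ge(1-\epsilon)\mathcal D_{v_j}.$$
That is, $P_j$ is a Huber corruption of $\mathcal D_{v_j}$.

**The oracle.** Fix the algorithm's coins. Answer each query $\phi$ by $P_0(\phi)$, rounded to the nearest multiple of $\tau$. A list $T$ of answers determines the queries and the output $\widehat v$. Let $\mathcal B_T$ consist of the $v$ such that either $|\Delta_v(\phi)|>\tau/2$ for one of these queries, or $\langle\widehat v,v\rangle^2>D/d$.

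For fixed $T$ and uniform $v$, combine (3), Lemma 5.2, Markov's inequality and Fact 4.1:
$$\Pr[v\in\mathcal B_T]\le O(Q\,2^{-D/4}/\tau)+2e^{-D/2}\le\frac{\tau}{4k^2}.$$
The last step holds for large $C_0$, since $Q\le k\le d^2$.

Now choose $j$ uniformly from $\{1,\dots,k\}$. The answers do not depend on $j$. By Lemma 5.3, $v_j\notin\mathcal B_T$ with probability at least $1-Q/k\ge0.9$. On this event all the answers are valid for $P_j$, and (2) shows that the error is at least $\sqrt{1-D/d}\,\alpha\ge0.99\alpha$.

By averaging, some choice of $v_1,\dots,v_k$ and $j$ has this property with probability $0.9$ over the coins. Let the oracle return the rounded value whenever it is valid for $P_j$, and the exact value otherwise. ∎

## 6 Lower Bounds with Raw Samples

### 6.1 Main result

**Definition 6.1 (Hidden-direction family).** Let $(a,Y)$ be a pair of real random variables such that $a$ has a conditional density given $Y$ and $\mathbb E|a|^{r-1}<\infty$. Suppose that $\mathbb E[a^j\mid Y]$ equals the $j$th moment of $\mathcal N(0,1)$ for every $j<r$. Let $H_v$ be the law of $(av+\Pi_{v^\perp}g,\,Y)$, where $g\sim\mathcal N(0,I_d)$ is independent of $(a,Y)$. We call $(H_v)$ a *hidden-direction family of order $r$*.

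**Theorem 6.2.** *Fix a hidden-direction family of order $r\ge3$, and fix $\gamma,\delta\in(0,1)$. There is $c>0$ with the following property. Suppose that an algorithm sees $m$ samples, makes $Q\ge1$ queries of tolerance $\tau$, and outputs a unit vector $\widehat v$. If*
$$Q+m\le c\left(\frac{d}{(m+1)\log^2(d/\tau)}\right)^{r/2},$$
*then there are $v$, a distribution $P$ with $d_{\rm TV}(P,H_v)\le\gamma$, and a valid oracle for $P$, such that $\langle\widehat v,v\rangle^2\le\delta$ with probability at least $0.9$.*

We first replace the family by one with a bounded density on a sphere. Let $h^*(\cdot,y)$ be the density of $a$ given $Y=y$, relative to $\mathcal N(0,1)$. Let $g_1,g_2,\dots$ be independent standard Gaussians, independent of $Y$. Put $T_b=\sqrt b\,g_1/\|(g_1,\dots,g_b)\|$ and $T_\infty=g_1$.

**Lemma 6.3.** *There are $B$ and $b_0$ such that, for each integer $b\ge b_0$ and for $b=\infty$, there is a function $h_b(t,y)\in[1/B,B]$, continuous in $t$, with*
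$$\mathbb E\big[(h_b(T_b,y)-1)T_b^j\big]=0\quad(0\le j<r,\ y\in\mathbb R),\qquad\mathbb E\big|h_b(T_b,Y)-h^*(g_1,Y)\big|\le\gamma.$$

We prove the theorem first and the lemma afterwards. Constants in Sections 6 and 7 may depend on the family, $\gamma$ and $\delta$.

### 6.2 Proof of Theorem 6.2

Take $b=C_2(m+1)$ for a large integer $C_2$, and $D=\lceil C_0\log(d/\tau)\rceil$ for a large constant $C_0$. For small $c$, the hypothesis gives $D^2b\le d$.

**The hard instance.** Let $N_0$ be the law of $(X,Y)$ when $X$ is standard Gaussian and independent of $Y$. Let $R$ be its label law. For a $b$-dimensional subspace $V$ we have $N_0=[\omega_V\otimes\pi\otimes R]$, where $\pi$ is the law of $u=\|\Pi_Vx\|$. For $v\in\mathcal S(V)$, put
$$f_v(\xi,y)=h_b(\sqrt b\,\langle\xi,v\rangle,y)-1,\qquad\lambda_v=f_v\cdot(\omega_V\otimes\pi\otimes R).$$
By Lemma 6.3, $\lambda_v$ has order $r$, and $N_0+[\lambda_v]$ is a distribution within distance $\gamma/2$ of $H_v$.

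The mask is $\mathsf M\lambda_v=f_v\cdot(\omega_V\otimes M\otimes R)$, where $M=\int M_u\,d\pi(u)$. Fact 4.1 gives $\pi(u^2\ge sb/d)\le e^{-sb/5}$ for $s\ge4$. Together with Lemma 5.1, this yields
$$\|M\|\le C_3(D^2b/d)^{r/2},\qquad\pi(u>1/2)\le e^{-d/20}.$$
The cushion $C_V=B[\omega_V\otimes|M|\otimes R]$ dominates $[\mathsf M\lambda_v]$ for every $v\in\mathcal S(V)$ at once.

Let
$$k=\left\lfloor\frac{\gamma}{2BC_3}\Big(\frac{d}{D^2b}\Big)^{r/2}\right\rfloor.$$
For small $c$ we have $k\ge50(Q+m)$. Draw independent uniform $b$-dimensional subspaces $V_1,\dots,V_k$. For $v\in\mathcal S(V_j)$, put
$$P_0=\frac1Z\Big(N_0+\sum_iC_{V_i}\Big),\qquad P_{j,v}=P_0+\frac1Z[\lambda_v-\mathsf M\lambda_v].$$
Here $1\le Z\le1+\gamma/2$. Since $P_{j,v}\ge(N_0+[\lambda_v])/Z$, it is a distribution within distance $\gamma$ of $H_v$.

Choose $j$ uniformly and $v\sim\omega_{V_j}$. In the *planted experiment*, the samples come from $P_{j,v}$. In the *null experiment*, they come from $P_0$. In both, queries are answered by rounding $P_0(\phi)$ to a multiple of $\tau$.

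**A fixed query rarely exposes a subspace.** Say that $\phi$ *exposes* $V$ if
$$\sup_{v\in\mathcal S(V)}\big|[\lambda_v-\mathsf M\lambda_v](\phi)\big|>\tau/2.$$
Let $K$ be the reproducing kernel of the polynomials of degree less than $r$ on $\mathcal S(V)$. For $\zeta\in\mathcal S(V)$, the measure $\chi_\zeta=\delta_\zeta-K(\zeta,\cdot)\omega_V$ annihilates these polynomials. Its norm is at most $d^r$, because $\|K(\zeta,\cdot)\|_2^2$ is the dimension of their span.

Since $f_v(\cdot,y)$ is orthogonal to these polynomials, $f_v(\cdot,y)\omega_V=\int f_v(\zeta,y)\chi_\zeta\,d\omega_V(\zeta)$. The supremum above is therefore at most
$$B\,\mathbb E_{\zeta\sim\omega_V,\ \ell\sim R}\big|[\chi_\zeta\otimes(\pi-M)\otimes\delta_\ell](\phi)\big|.$$
The measure in brackets has order $D+1$. For uniform $V$, the pair $(V,\zeta)$ is a Haar rotation of a fixed pair. Lemma 5.2 and Markov's inequality show that $\phi$ exposes $V$ with probability $O(d^r2^{-D/4}/\tau)$. This is at most $\tau/(4Qk^2)$ when $C_0$ is large.

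**Few subspaces are exposed under the null.** Each sample comes from $N_0$ or from one cushion. Condition on these choices, on the at most $m$ subspaces involved, on the samples, and on the coins. The other subspaces are still independent and uniform. By Lemma 5.3, the queries expose at most $Q$ of them in expectation. As $j$ is independent of the run, $V_j$ is exposed with probability at most $(Q+m)/k\le0.02$.

**The samples do not identify $j$.** Fix the subspaces and $j$. Record with each sample its mixture component. If that component is $N_0$ or $C_{V_j}$, also record the variables $(\xi,u)$ relative to $V_j$. The likelihood ratio of one record is $1+sf_v(\xi,y)$. Here $s=1$ on $N_0$, $s=\pm1/B$ on $C_{V_j}$ according to the sign of $M$, and $s=0$ elsewhere.

All harmonics of $f_v$ have degree at least $r\ge2$. So Fact 4.2, applied on $\mathcal S(V_j)$, gives
$$\big|\mathbb E[s^2f_vf_{v'}]\big|\le B^2\Big(\langle v,v'\rangle^2+\frac1{b-1}\Big).$$
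After averaging over $v$, the $\chi^2$-divergence of the planted records from the null records is at most
$$\mathbb E_{v,v'}\exp\Big(mB^2\Big(\langle v,v'\rangle^2+\frac1{b-1}\Big)\Big)-1.$$
By Fact 4.1, this tends to zero as $C_2\to\infty$, uniformly in $m$. Choose $C_2$ so that the total variation distance is at most $0.02$. Exposure is determined by the subspaces, samples and coins. Hence $V_j$ is exposed with probability at most $0.04$ in the planted experiment.

**Putting it together.** In the null experiment, $v$ is uniform on $\mathcal S(V_j)$ given the subspaces, $j$ and the run. The likelihood ratio of the $m$ records is at most $(1+B)^m$. Thus, in the planted experiment,
$$\Pr[\langle\widehat v,v\rangle^2>\delta]\le2(1+B)^me^{-\delta b/2}\le0.02$$
for large $C_2$. If $V_j$ is not exposed, all answers are valid for $P_{j,v}$. We conclude by averaging, as in Section 5.4. ∎

### 6.3 Proof of Lemma 6.3

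Let $\eta>0$ be small in terms of $\gamma$ and $r$. Choose a bounded continuous $h\ge0$ with
$$\mathbb E\big[(1+|g_1|)^{r-1}\,|h(g_1,Y)-h^*(g_1,Y)|\big]\le\eta^2.$$
Put $e_j(y)=\mathbb E[(h(T_b,y)-1)T_b^j]$ for $0\le j<r$. The variables $T_b$ converge to $g_1$ and are uniformly sub-Gaussian. So for all large $b$, including $b=\infty$,
$$\mathbb E|h(T_b,Y)-h(g_1,Y)|\le\eta,\qquad\mathbb E|e_j(Y)|\le2\eta^2.$$
The set of $y$ for which some $|e_j(y)|$ exceeds $\eta$ has probability at most $2r\eta$. On this set put $h_b=1$. Elsewhere put
$$h_b(t,y)=(1-\gamma/4)\,h(t,y)+\gamma/4+(1-t^2)_+\,p_y(t),$$
where the polynomial $p_y$, of degree less than $r$, is chosen to satisfy the $r$ moment equations.

The matrix of this linear system has entries $\mathbb E[(1-T_b^2)_+T_b^{i+j}]$, and it converges to a positive definite matrix. Hence $|p_y|=O_r(\eta)$ on $[-1,1]$. It follows that $h_b$ is at least $\gamma/8$ and is bounded above uniformly in $b$. The total $L^1$ error is at most $\gamma/2+O_r(\eta)\le\gamma$. ∎

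## 7 Matrix-Vector Lower Bound

**Theorem 7.1.** *Fix a hidden-direction family of order $r\ge3$, and fix $\gamma,\delta\in(0,1)$. There is $c>0$ with the following property. Suppose that an algorithm receives the labels of $n\ge d$ independent samples and makes $q$ adaptive exact products with $\mathbf X$ or $\mathbf X^\top$, where*
$$1\le q\le c\,d\,(d/n)^{1/(r-2)}.$$
*Then for some $v$ and some $P$ with $d_{\rm TV}(P,H_v)\le\gamma$, its output satisfies $\langle\widehat v,v\rangle^2\le\delta$ with probability at least $0.9$.*

**Fact 7.2 (Densities of projections [RV15]).** Suppose that a random vector has independent coordinates with densities at most $K$. Then its projection onto any $q$-dimensional subspace has density at most $(CK)^q$, for an absolute constant $C$.

*Proof of Theorem 7.1.* Take $h=h_\infty$ from Lemma 6.3, and let $v$ be uniform. Under the null, $\mathbf X$ is standard Gaussian and independent of $v$ and of the labels. Under the planted law, each sample has density $h(\langle X,v\rangle,Y)$ relative to the null. Put $\mu=c_1(d/n)^{1/(r-2)}$, where $c_1\le\min\{\delta,1/2\}$ is small.

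We may assume that the right queries are linearly independent and that the left queries $w_t$ are orthonormal. Treat $\widehat v$ as a final right query. Let $U$ be the span of the right queries made so far. Stop the run, without answering, as soon as $\|\Pi_Uv\|^2>\mu$. For small $c$ we have $\mu d\ge4(q+1)$. So by Fact 4.1, the null probability of stopping is at most $e^{-\mu d/5}$.

**Reduction to one column.** Fix $v$ and the labels. Write $\mathbf X=av^\top+\Gamma$, where $a=\mathbf Xv$. Under both laws, $\Gamma$ is independent of $a$ and has independent standard Gaussian rows in $v^\perp$.

Before the run stops, the right queries can be replaced by vectors $e_t+\theta_tv$ with the same successive spans, where the $e_t\in v^\perp$ are orthonormal. Since $\|\Pi_Uv\|^2=\|\theta\|^2/(1+\|\theta\|^2)$, we have $\|\theta\|^2\le\mu/(1-\mu)$. Gaussian conditioning describes the answers as follows.

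- A right answer is $\theta_ta+\Gamma e_t$. Its components along earlier left queries are known. The rest is a projection of $\theta_ta+g_t$, for a fresh Gaussian vector $g_t$.
- A left answer is $\langle w_t,a\rangle v+\Gamma^\top w_t$. Its components along earlier $e_s$ are determined by $\langle w_t,a\rangle$ and earlier answers. The rest of $\Gamma^\top w_t$ is fresh Gaussian noise.

Let $Z=\sqrt\mu\,a+\sqrt{1-\mu}\,g$, with $g$ an independent standard Gaussian vector. From $Z$ and an independent Brownian bridge, one can construct a Brownian motion with drift $a$ on $[0,\mu/(1-\mu)]$. Its increments over consecutive intervals of lengths $\theta_t^2$, rescaled, give the vectors $\theta_ta+g_t$. When $\theta_t=0$ we use fresh noise.

Hence the stopped run is simulated, in the same way under both laws, from $Z$ and $q$ adaptive orthonormal linear measurements of $a$. We pad to exactly $q$ measurements. It remains to bound the relative entropy of these observations.

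**The noisy copy.** For one coordinate, write $h=\sum_j\widehat h_j\mathrm{He}_j$ in normalized Hermite polynomials. Then $\widehat h_0=1$, $\widehat h_j=0$ for $1\le j<r$, and $\sum_j\widehat h_j^2\le B^2$. The likelihood ratio of $Z_i$ is
$$\mathcal L=\sum_j\mu^{j/2}\,\widehat h_j\mathrm{He}_j\ge1/B.$$
So the relative entropy of $Z$ is at most $nB^2\mu^r$.

Let $\bar a$ be the planted conditional mean of $a$ given $Z$. Differentiating the Gaussian kernel gives
$$\bar a_i-\sqrt\mu\,Z_i=\frac{1-\mu}{\sqrt\mu}\cdot\frac{\mathcal L'(Z_i)}{\mathcal L(Z_i)}.$$
The Gaussian mean of $(\mathcal L')^2$ is $\sum_jj\mu^j\widehat h_j^2\le rB^2\mu^r$. Consequently,
$$\mathbb E\|\bar a-\sqrt\mu\,Z\|^2\le rB^3n\mu^{r-1}.\tag{4}$$

**The linear measurements.** Condition on $Z$ and on the simulator's randomness. Under the null, $a\sim\mathcal N(\sqrt\mu Z,(1-\mu)I_n)$. Under the planted law its coordinates are independent, and their densities are within a factor $B^2$ of the null densities. In particular, $\mathbb Ee^{s(a_i-\bar a_i)}\le e^{Ks^2}$ for a constant $K$. Also, every exponential tilt of $a_i$ is within a factor $B^2$ of a shifted Gaussian, so it has density at most $B^2$.

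Fix a matrix $W$ with $q$ orthonormal columns. Tilt by $e^{\langle Ws,a-\bar a\rangle}$ and apply Fact 7.2. The density of $W^\top(a-\bar a)$ at $z$ is at most $C^qe^{K\|s\|^2-\langle s,z\rangle}$. Choosing $s=z/(2K)$ bounds it by
$$C^qe^{-\|z\|^2/(4K)}.\tag{5}$$
The density here is the integral over an affine slice. It is continuous because $h$ is bounded and continuous, so (5) holds for every $z$.

Now consider the adaptive measurements $z_t=\langle w_t,a-\bar a\rangle$. Each $w_t$ is determined by $z_1,\dots,z_{t-1}$. By repeated use of Fubini's theorem, their joint density at $z$ is the slice integral for the matrix $W$ that $z$ determines. It therefore obeys (5). This gives $\mathbb Ee^{\|z\|^2/(8K)}\le e^{O(q)}$, and hence $\mathbb E\|z\|^2=O(q)$.

The null density at the same $z$ is at least
$$e^{-O(q)}\exp\big(-2\|z\|^2-2\|\bar a-\sqrt\mu Z\|^2\big).$$
By (4), (5) and the chain rule, the total relative entropy is $O(q+n\mu^{r-1})$.

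**Putting it together.** This bound holds for every $v$ and all labels. Apply data processing to the event that the run stops. Its planted probability is at most
$$\frac{O(q+n\mu^{r-1})+\log2}{\mu d/5}=O\big(c/c_1+c_1^{r-2}\big).$$
This is at most $0.1$ if we choose $c_1$ small and then $c$ small. When the run does not stop, $\langle\widehat v,v\rangle^2\le\mu\le\delta$. Averaging over $v$ finishes the proof. ∎

## 8 Consequences for Regression and Mean Estimation

Rescale the labels so that $\alpha^2+\sigma^2=1$. Under $\mathcal D_v$ we then have $Y\sim\mathcal N(0,1)$, and $a=\langle X,v\rangle$ satisfies
$$a\mid Y=y\ \sim\ \mathcal N(\alpha y/\sqrt\kappa,\ s^2),\qquad s^2=\sigma^2/\kappa.$$

**Lemma 8.1.** *Under (1), there is a hidden-direction family of order $4$ with $d_{\rm TV}(H_v,\mathcal D_v)<\epsilon$.*

*Proof.* Put $z=\alpha y/\sqrt{\kappa(1-s^2)}$ and $p=(1-\eta)/(1+z^2)$, for a small $\eta>0$. We want a distribution with an atom of mass $p$ at $z$ and with moments $0,1,0$. These requirements prescribe three moments for the remaining mass. The prescribed variance is positive, since
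$$(1-p)(1-pz^2)-p^2z^2=\eta>0.$$
A two-point distribution can have any mean, any positive variance and any third moment, and it depends continuously on them. So the desired distribution exists.

Scale it by $\sqrt{1-s^2}$ and convolve with $\mathcal N(0,s^2)$. The result has moments $0,1,0$, and it contains the clean conditional law with weight $p$. Use it as the law of $a$ when $|y|\le K$, and use $\mathcal N(0,1)$ otherwise. The distance from $\mathcal D_v$ is at most
$$\mathbb E\frac{z^2}{1+z^2}+\eta+\Pr[|Y|>K].$$
For small $\eta$ and large $K$, this is strictly less than $\mathbb Ez^2=\alpha^2/(\kappa-\sigma^2)$. Condition (1) says exactly that the last quantity is at most $\epsilon$. ∎

*Proof of Theorems 1.4 and 1.5.* Apply Theorems 6.2 and 7.1 to this family, with $r=4$, $\delta=0.01$ and $\gamma=\epsilon-d_{\rm TV}(H_v,\mathcal D_v)$. Then use (2). ∎

*Proof of Corollary 1.6.* We correct moments on an interval, as in [DKS17]. Take $\kappa=1$ and $\alpha=2C\epsilon$, and fix $r$. For $|y|\le\alpha^{-1/2}$ and $1\le j<r$, the $j$th conditional moment of $a$ exceeds the Gaussian one by some $e_j(y)=O_r(\alpha(1+|y|))$.

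Choose bounded functions $\psi_j$, supported on $[-1,1]$, with $\int t^i\psi_j(t)\,dt=\mathbb 1[i=j]$ for $0\le i<r$. For $K\ge1$, subtract
$$\sum_{j=1}^{r-1}e_j(y)\,K^{-j-1}\psi_j(a/K)$$
from the conditional density. This matches all moments below $r$. For fixed $K$ and small $\alpha$, the density stays nonnegative. For $|y|>\alpha^{-1/2}$ use $\mathcal N(0,1)$.

The resulting family has order $r$ and is within distance $O_r(\alpha/K)+o(\alpha)$ of $\mathcal D_v$. This is at most $\epsilon/2$ if $K$ is large and $\epsilon$ is small. Apply Theorem 6.2 with $\gamma=\epsilon/2$ and $\delta=0.01$. Unless $Q+m=\Omega(d^{r/20})$, the error is at least $0.99\alpha>C\sigma\epsilon$ with probability $0.9$. Take $r>20(p+1)$.

For mean estimation, omit the label and start from $a\sim\mathcal N(\alpha,1)$. ∎

## 9 Conclusion

For Statistical Query algorithms that compute $d^{2-\Omega(1)}$ averages, and at a constant corruption rate, no polynomial sample size removes the condition $\epsilon\kappa\lesssim1$ or improves the error $\sigma\sqrt{\epsilon\kappa}$. Doing either takes nearly as many statistics as there are entries in a covariance matrix. The outliers need only three matching moments to force this, because they can mask the rest and hide the mask among decoys.

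Our bounds concern access to the data, and they are not running-time lower bounds for unrestricted algorithms. We do not know the optimal dependence on the number of raw samples in Theorem 1.4. We also leave open whether polynomially many exact matrix-vector products remain necessary when $n\gg d^3$.

## Appendix A: Proof of Proposition 1.3

We use a version of the filter of [DHL19, DKPP22].

**Lemma A.1.** *Let $G$ be a distribution on $\mathbb R^p$ with $\mathbb E_Gzz^\top\preceq I$, and let $d_{\rm TV}(P,G)\le\epsilon$. With $p\operatorname{polylog}(p/(\epsilon\delta))$ queries to $P$, of tolerance $\operatorname{poly}(\epsilon\delta/p)$, one can estimate $\mathbb E_Gz$ to error $O(\sqrt\epsilon)$ with probability $1-\delta$.*

*Proof.* Write $P=G'+E$, where $0\le G'\le G$ and $E\ge0$ has mass at most $\epsilon$. Start with weights $w(z)=\mathbb 1[\|z\|^2\le p/\epsilon]$. Let $M=\mathbb E_P[wzz^\top]$ and $k=\lceil\log(2p)\rceil$. A product with $M$ costs $p$ queries.

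In each round, compute $u_i=M^kg_i$ for $N=O(\log(p/(\epsilon\delta)))$ fresh Gaussian vectors, and put
$$s(z)=\frac{\sum_i\langle z,u_i\rangle^2}{\sum_i\|u_i\|^2}.$$
By bisection, find $t\in[0,1]$ such that $\mathbb E_P[we^{-ts}s]$ is at most $5$, and is at least $3$ unless $t=0$. Replace $w$ by $we^{-ts}$.

As the parameter grows from $0$ to $t$, total mass is removed at rate at least $3$. Mass of $G'$ is removed at rate at most $\mathbb E_Gs\le1$. Since $E$ has mass at most $\epsilon$, all rounds together remove at most $\epsilon/2$ from $G'$. Thus $G-wG'$ always has mass at most $3\epsilon$.

By Gaussian concentration and Markov's inequality, the following hold in each round with failure probability $\operatorname{poly}(\epsilon\delta/p)$:

- $\sum_i\|u_i\|^2$ is within a factor $2$ of $N\operatorname{tr}M^{2k}$;
- $\sum_i\langle z,u_i\rangle^2\ge N\|M^kz\|^2/2$ outside a set of $P$-measure $\epsilon/p$.

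While $\|M\|\ge100$, the stated tolerance changes $s$ by at most $1/4$ on the support of $w$. Let $M'\preceq M$ be the matrix after the round. The first inequality below is [DKPP22, Fact 2.2], and the last is Hölder's:
$$\operatorname{tr}(M')^{2k+1}\le\operatorname{tr}(M^{2k}M')\le22\operatorname{tr}M^{2k}\le\frac{44}{\|M\|}\operatorname{tr}M^{2k+1}.$$
After $O(\log^2(p/\epsilon))$ rounds we therefore have $\|M\|\le100$, and further rounds preserve this. Output $\mathbb E_P[wz]$. By Cauchy–Schwarz, applied to $wE$ and to $G-wG'$, it is within $\sqrt{100\epsilon}+\sqrt{3\epsilon}$ of $\mathbb E_Gz$. ∎

**Part 1.** Suppose that the current iterate $\theta$ satisfies $\|\theta-\beta\|_\Sigma\le\rho$, with $\rho$ known. Under the clean law, $z=(\langle X,\theta\rangle-Y)X$ has mean $g=\Sigma(\theta-\beta)$ and second moment at most $(3\rho^2+1)I$. Lemma A.1 gives $\widehat g$ with $\|\widehat g-g\|^2=O(\epsilon(\rho^2+1))$. Since $I/\kappa\preceq\Sigma\preceq I$,
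$$\|\theta-\widehat g-\beta\|_\Sigma^2\le\|\theta-\beta\|_\Sigma^2-\|g\|^2+\|\widehat g-g\|^2\le(1-1/\kappa)\rho^2+O(\epsilon(\rho^2+1)).$$
For small $\epsilon\kappa$, the right side is at most $(1-1/(2\kappa))\rho^2+O(\epsilon)$. So $\widetilde O(\kappa)$ steps reach $\rho^2=O(\epsilon\kappa)$.

**Part 2.** Maintain $\widehat\Sigma\succeq\Sigma$, starting from the identity. For $x=\widehat\Sigma^{-1/2}X$, the matrix $xx^\top$, viewed as a vector in $\mathbb R^{d^2}$, has covariance at most $2I$. If its mean is known to error $\rho$, recentering and applying Lemma A.1 reduces the error to $O(\sqrt{\epsilon(2+\rho^2)})$. After $O(\log d)$ applications we have a symmetric estimate $A$ with Frobenius error at most $1/4$.

Put $\widehat\Sigma'=\widehat\Sigma^{1/2}(A+I/4)\widehat\Sigma^{1/2}$. Then
$$\Sigma\preceq\widehat\Sigma'\preceq\Sigma+\widehat\Sigma/2.$$
After $\lceil\log_2\kappa\rceil$ such updates, $\Sigma\preceq\widehat\Sigma\preceq3\Sigma$. This takes $\widetilde O(d^2)$ queries. Finally, apply Part 1 to the covariates $\widehat\Sigma^{-1/2}X$, with $\kappa=3$. ∎
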